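\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathcal{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
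\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Delay in Non-stationary LQR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In LQR control with adversarial disturbances, the dynamic regret against Disturbance Action
policies of total variation $C$ is known to grow like $n^{1/3}C^{2/3}$, times a factor that
depends on the system and grows with its mixing time. We determine the true dependence on the
system. Let $g$ be the transfer function of the clairvoyant feedforward controller, and let
$\beta(L)=L^{-1}\max_{|z|=1-1/L}\|g'(z)\|$. For every system and every $C\ge0$, once the horizon
and the radius of the policy class pass explicit thresholds, the minimax regret is
\[
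\max_{L\ge1}L\beta(L)^2+\max_{L\ge 1}\min\big\{n\beta(L)^2,\ n^{1/3}(L\beta(L)^2C)^{2/3}\big\}
\]
up to logarithmic and dimension factors. An efficient proper algorithm attains this rate without
knowing $C$. Two systems with the same mixing time and the same impulse response magnitudes can
have polynomially different regret. Systems with $O(\log n)$ states realize each of the rates
$n^{(1-s)/(1+s)}C^{2s/(1+s)}$, $0<s\le1/2$.
\end{abstract}

\section{Introduction}
Consider a known linear system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\]
with state $x_t\in\R^{d_x}$ and input $u_t\in\R^{d_u}$, run for $n\ge2$ rounds. An adversary picks
the disturbances subject to $\|w_t\|_2\le1$, and the controller knows $w_1,\dots,w_{t-1}$ when it
picks $u_t$. Given $R_x,R_u\succcurlyeq0$, the cost of a run is
\begin{equation}\label{eq:cost}
J=\sum_{t=1}^n\big(x_t^TR_xx_t+u_t^TR_uu_t\big)+x_{n+1}^TP_\infty x_{n+1},
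\end{equation}
where $P_\infty$ solves the Riccati equation. This matrix, the gain $K_\infty$ and the matrix
$\Sigma_\infty$ are recalled in Section~\ref{sec:prelim}. We use the standard benchmark of
nonstochastic control.

\begin{definition}[Disturbance action policies; \citealp{agarwal,foster}]
Fix $m\ge1$, $R>0$ and $\gamma\in(0,1]$. The class $\cM$ consists of the tuples
$M=(M^{[i]})_{i=1}^m$ with $\|M^{[i]}\|_\op\le R\gamma^{i-1}$. The disturbance action policy (DAP)
with parameter $M$ plays $u_t=-K_\infty x_t-\sum_{i=1}^mM^{[i]}w_{t-i}$, where $w_s=0$ for $s\le0$.
\end{definition}

The dynamic regret $\Reg(M_{1:n})$ is the cost of the learner minus the cost, on the same
disturbances, of using $M_t\in\cM$ in round $t$. Let $\cR_n(C)$ be the minimax expected regret
against sequences of total variation $\TV(M_{1:n})\le C$. The infimum is over all causal, possibly
randomized controllers. A controller is \emph{proper} if its input in each round is one that some
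policy in $\cM$ would play at the current state.

\citet{baby} gave a proper controller with regret $\tilde O(n^{1/3}C^{2/3}\vee1)$ and showed that
the exponents cannot be improved. Their two bounds treat the dynamics very differently. The upper
bound passes through regression with a feedback delay $h$, which is a mixing time of the closed
loop times a logarithm, and it carries a factor $h^{2/3}$. The lower bound is for one system with
$A=0$, where there is nothing to wait for. This suggests a question.

\begin{center}
\emph{How much of the delay does a given system actually have to pay for?}
\end{center}

Our answer is in terms of a \emph{delay profile} $\beta(L)$ (Definition~\ref{def:profile}).
Informally, $\beta(L)$ measures how strongly the clairvoyant controller reacts to disturbances
about $L$ rounds ahead. Put
\begin{equation}\label{eq:DPsi}
\cD=\max_{L\ge1}L\beta(L)^2,\qquad
\Psi(\alpha)=\max_{L\ge1}\min\big\{\beta(L)^2,\ (\alpha L\beta(L)^2)^{2/3}\big\}.
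\end{equation}
We prove that $\cR_n(C)$ is of order $\cD+n\Psi(C/n)$. In words, each time scale is either ignored,
at cost $n\beta(L)^2$, or learned with its own delay $L$, and the most expensive scale sets the
regret. The results are as follows.

\begin{itemize}
\item An efficient proper controller has regret $\tilde O(\cD+n\Psi(C/n))$ for all $C$ at once
(Theorem~\ref{thm:ub}). Only logarithms and dimensions are hidden. If running time is disregarded,
the state dimension enters the factor in front of $n\Psi$ only through logarithms.
\item \emph{Every} system satisfies $\cR_n(C)\ge c\,(\cD+n\Psi(C/n))$ with an absolute constant $c$,
once $n$ and $R$ pass explicit thresholds (Theorem~\ref{thm:lb}). Comparators of memory one suffice.
\item For small $C/n$ the rate is $\cD+\cD^{2/3}n^{1/3}C^{2/3}$, where $\sqrt{\cD}$ is equivalent to the
H\"older-$\frac12$ seminorm of a transfer function. The mixing time and the magnitudes of the impulse
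response do not determine this rate (Corollary~\ref{cor:twins}).
\item When many time scales are present, the exponents $(1/3,2/3)$ give way to a continuum of
others (Corollary~\ref{cor:exponents}).
\end{itemize}

\textbf{Notes on novelty and impact.} Splitting the regression target into dyadic time scales is a
natural first step, but it raises two difficulties. The scales receive feedback at different times
and must still agree on one input. Also, the exp-concavity constant of a block of $L$ rounds
deteriorates with $L$ even if the signal at that scale is tiny, so a standard learner would
reintroduce the full delay. We let each scale announce a monotone \emph{function} of the input, which
turns agreement into a convex program. We then use the quadratic part of the loss immediately,
through a Cholesky factorization, and wait only for the linear part.

For the lower bound, the usual device for delayed feedback is to repeat a label $L$ times. That
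device is unavailable here. The costs are fixed, and a controller that sees the start of a long
disturbance can exploit the rest of it. We construct bounded disturbances whose whole predictable
part is captured by one DAP of memory one, and which remain surprising at a prescribed scale and
frequency.

Section~\ref{sec:prelim} defines the profile and Section~\ref{sec:lit} reviews earlier work.
Section~\ref{sec:block} solves the problem faced by one time scale. Section~\ref{sec:lqr} contains
the results for control. Full proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}
We write $c$ for positive absolute constants that may change between occurrences, and $\be_k$ for
coordinate vectors. For a real or complex matrix, $\|\cdot\|_\row$ is the largest Euclidean norm of
a row and $\|\cdot\|_1$ is the sum of the absolute values of the entries.

We assume that the Riccati equation
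$P=A^TPA+R_x-A^TPB(R_u+B^TPB)^{-1}B^TPA$ has a stabilizing solution $P_\infty\succcurlyeq0$. That is, with
\[
\Sigma_\infty=R_u+B^TP_\infty B\succ0,\qquad K_\infty=\Sigma_\infty^{-1}B^TP_\infty A,\qquad
\Acl=A-BK_\infty,
\]
the spectral radius of $\Acl$ is below one. This holds, for example, if $(A,B)$ is stabilizable and
$R_x,R_u\succ0$. Define the feedforward impulse response and its transfer function by
\[
G_j=\Sigma_\infty^{-1/2}B^T(\Acl^T)^jP_\infty,\qquad
g(z)=\sum_{j\ge0}G_jz^{j+1}=z\,\Sigma_\infty^{-1/2}B^T(\Id-z\Acl^T)^{-1}P_\infty .
\]
The function $g$ is analytic in a neighbourhood of the closed unit disc. For the cost
\eqref{eq:cost}, the reduction of \citet{foster} becomes an identity.

\begin{proposition}\label{prop:red}
Write the inputs as $u_t=-K_\infty x_t-\Sigma_\infty^{-1/2}q_t$, and let
$y_t=\sum_{s=t}^nG_{s-t}w_s$. Then $J-\sum_{t=1}^n\|q_t-y_t\|_2^2$ depends only on $w_{1:n}$.
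\end{proposition}

In these coordinates a DAP plays $q_t=\Theta\phi_t$, where
\[
\Theta=\Sigma_\infty^{1/2}[M^{[1]},\dots,M^{[m]}]\in\R^{d_u\times p},\qquad
\phi_t=(w_{t-1},\dots,w_{t-m})\in\R^p,\qquad p=md_x .
\]
We have $\|\phi_t\|_2^2\le m$, and the entries of $\Theta$ are bounded by
$\bar R=R\|\Sigma_\infty\|_\op^{1/2}$. A controller is proper when $q_t$ lies in the compact convex set
$\cF_t=\{\Theta\phi_t:M\in\cM\}$. We measure variation in the same coordinates,
\[
\TV(M_{1:n})=\sum_{t=2}^n\|\Theta_t-\Theta_{t-1}\|_1,
\]
so that rescaling the input does not change it. If $g\equiv0$ then $q_t=0$ is optimal on every
sequence, and we exclude this case.

\begin{definition}[Delay profile]\label{def:profile}
For real $L\ge1$ let
\[
\beta(L)=\frac1L\max_{|z|=1-1/L}\|g'(z)\|_\row ,
\]
and define $\cD$ and $\Psi$ by \eqref{eq:DPsi}. The \emph{critical delay} $L_*$ is the smallest
maximizer of $L\beta(L)^2$.
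\end{definition}

The maxima exist because $\beta$ is continuous and $g'$ is bounded on the disc. Note that
$\cD=\max_{|z|<1}(1-|z|)\|g'(z)\|_\row^2$. By a theorem of Hardy and Littlewood
\citep[Chapter 5]{duren}, this is within absolute constants of the supremum of
$\|g(z)-g(z')\|_\row^2/|z-z'|$ over the unit circle. The proofs do not use this interpretation.

\begin{remark}
\citet{baby} omit the terminal term in \eqref{eq:cost}. The states of proper controllers and of the
comparators are bounded, so omitting it changes their regret by an amount bounded independently of
$n$ and $C$. That amount does depend on the system. We keep the term so that no unspecified system
constant enters our bounds.
\end{remark}

\section{Related work}\label{sec:lit}
\textbf{Online control.} \citet{agarwal} obtained $\tilde O(\sqrt n)$ static regret for convex costs.
\citet{foster} obtained polylogarithmic regret for LQR, and \citet{simchowitz} did so for strongly
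convex costs. Dynamic regret was studied by \citet{zhao} for convex costs and by \citet{baby}, the
work closest to ours, for LQR. These bounds depend polynomially on stability parameters.

\textbf{Dependence on the system.} \citet{kumar} give tight worst-case $\sqrt n$ bounds for online
convex optimization with unbounded memory. \citet{xu} shows that control with adversarial Lipschitz
costs is equivalent, up to a system-dependent factor, to learning with switching costs. That paper
also gives fast static rates under strong convexity in terms of a recovery norm. In both works the
adversary chooses the costs, whereas ours controls only the disturbances. \citet{sabag} express the
optimal regret against the clairvoyant controller, for disturbances of bounded energy, through a
Hankel norm. With persistent disturbances that regret is linear in $n$. We know of no earlier
matching bounds, system by system, for the static or dynamic regret of LQR against DAPs.

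\textbf{Dynamic regret for curved losses.} Proper learning on general convex domains is now well
understood \citep{zhang,wangA,wangB}, and \citet{li} found the optimal dependence on the dimension.
These learners can replace the one in \citet{baby}, but the delay reduction of \citet{joulani} then
still contributes $h^{2/3}$. Worst-case prediction of a discounted sum of future outcomes, which
resembles the scalar case of Proposition~\ref{prop:red}, goes back to \citet{schapire}.

\textbf{Borrowed tools.} Choosing forecasts so that a mixture of tests cannot gain is the principle of
defensive forecasting \citep{vovkDF}. Our tests use Gaussian exponential weights \citep{vovk} on
quadratic surrogates \citep{erven}, restarted as in \citet{hazan}, and the second-order inequality of
\citet{cesa}. The normalization of the forecasts follows \citet{auer}. Passing from switching
comparators to bounded variation by unbiased random approximation is due to \citet{wangA}.
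Lemma~\ref{lem:lp} is a standard Littlewood--Paley estimate. The last step of our lower bound, which
fits one parameter per time bin, follows \citet{baby}.

\section{Non-stationary forecasting with block feedback}\label{sec:block}
This section treats one coordinate of the input and one time scale.

\subsection{Forecasting framework}
At most $n$ rounds are divided into $N$ consecutive blocks, known in advance.
\begin{itemize}
\item In round $t$, nature reveals $\phi_t\in\R^p$ with $\|\phi_t\|_2^2\le m$.
\item The forecaster announces a continuous non-increasing function $f_t:\R\to\R$.
\item Nature picks any $q_t\in\R$, and the forecast is $\hat y_t=f_t(q_t)$.
\item When a block $I$ ends, nature reveals labels $y_I=(y_t)_{t\in I}$ with $\|y_I\|_2\le Y$.
\end{itemize}
In the application $q_t$ is the input on which all the scales agree. The forecaster wants its errors
to be nearly uncorrelated with the deviation of every comparator from $q_t$. For $\kappa\in(0,1]$ it
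aims to keep small the quantity
\[
\cG(\theta_{1:n})=\sum_t\Big(\delta_t(y_t-\hat y_t)-\kappa\delta_t^2\Big),\qquad
\delta_t=\theta_t^T\phi_t-q_t .
\]

\subsection{The Algorithm}
The forecaster is shown in Fig.~\ref{fig:block}. Each expert is a Gaussian measure whose mass grows if
comparators drawn from it correlate with the errors. Step 2 computes a direction $v_I$ that bounds the
growth of the total mass, and pushes the forecasts along $v_I$ until that growth is negligible.

\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{14.5cm}
BlockForecast: Inputs - $n,Y,\kappa,\bar R$.

Set $E=Y(1+\sqrt{2\log n})$, $\eta=\kappa/(6E)$, $\sigma^2=\bar R^2+\eta^{-2}$ and
$a_t(\theta)=\eta(\theta^T\phi_t-q_t)$. For each block $I$, with all time indices ranging over $I$:
\begin{enumerate}
\item Add an expert holding the measure $\cN(0,\sigma^2\Id)$. Write the current measure of expert $i$
as $V_i\cdot\cN(\mu_i,S_i)$, where $V_i>0$ is its mass.
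\item In round $t$, compute the following as functions of the unknown $q_t$.
\begin{enumerate}
\item Let $Z_i$ be the lower triangular Cholesky factor of
$\Id+12\eta^2(\phi_s^TS_i\phi_{s'})_{s,s'\le t}$, and let
$(\psi^i_s)_{s\le t}=Z_i^{-1}(a_s(\mu_i))_{s\le t}$.
\item Let $\bar\psi^i_t$ be the projection of $\psi^i_t$ onto $[-r,r]$, where
$r^2=\frac14-\sum_{s<t}(\bar\psi^i_s)^2$.
\item Let $v_t=\sum_iV_i\bar\psi_t^i/\sum_iV_i$, and announce
$f_t(q_t)=Yv_t\big(n^{-2}+\sum_{s\le t}v_s^2\big)^{-1/2}$.
\end{enumerate}
\item On receiving $y_I$, set $e_I=(y_I-\hat y_I)/E$. Multiply the measure of every expert by
$\exp\big(\langle a_I(\theta),e_I\rangle-6\|a_I(\theta)\|_2^2\big)$.
\end{enumerate}
\end{minipage}}
\caption{The forecaster for one coordinate and one time scale.}\label{fig:block}
\end{figure}

Step 3 keeps each measure a multiple of a Gaussian, so all steps have closed forms. The Cholesky factor
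of a leading principal submatrix is the leading part of the full factor. Hence $\psi_s^i$ does not change
after round $s$, and $\psi_t^i$ is affine and decreasing in $q_t$. Projection, averaging and the map
$v\mapsto v/\sqrt{a+v^2}$, $a>0$, are continuous and non-decreasing. So $f_t$ is a legal announcement.

\subsection{Main Results}
\begin{theorem}\label{thm:block}
Let $\Lambda_0=\log\big(nmp(2+\bar R^2/Y^2)\big)$. For every $C\ge0$ and every sequence with
$\|\theta_t\|_\infty\le\bar R$ and $\sum_t\|\theta_t-\theta_{t-1}\|_1\le C$, BlockForecast satisfies
\[
\cG(\theta_{1:n})\le\frac{c\Lambda_0^2}{\kappa}
\Big(pY^2+\min\big\{NY^2,\ (m\nu^2n)^{1/3}(Y^2C)^{2/3}\big\}\Big)
\]
with $\nu=p$. A variant with exponentially many experts satisfies the bound with $\nu=1$.
\end{theorem}

The bound does not involve the block lengths or the size of $q_t$, and it depends on $\bar R$ only
through a logarithm. This is what makes a slow but weak time scale cheap.

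\begin{proof}[Proof sketch]
A Gaussian computation shows that over one block the mass of expert $i$ is multiplied by at most
$\exp(\langle\psi^i_I,e_I\rangle-5\|\psi_I^i\|_2^2)$. The log-determinant in that computation pays for
using the causal vector $\psi^i_I$ in place of one that depends on the whole block. The multiplier is at
most $1+\langle\bar\psi_I^i,e_I\rangle$, however large $\psi_I^i$ is. The forecasts ensure
$\langle v_I,e_I\rangle\le1/n$, so the total mass stays $O(n)$. This controls fixed comparators on every
run of blocks, and random rounding extends the control to bounded variation.
\end{proof}

\section{Instantiation for the LQR problem}\label{sec:lqr}
Let $\cL=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. For $L\in\cL$ let $W_L$ be the tent function that
vanishes outside $(L/2,2L)$, equals $1$ at $L$, and is linear on each side. These functions sum to $1$
on $[1,n]$. With $w_s=0$ for $s>n$, we therefore have
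\[
y_t=\sum_{L\in\cL}y_t^L,\qquad y^L_t=\sum_{j\ge1}W_L(j)G_{j-1}w_{t+j-1}.
\]

\begin{lemma}\label{lem:lp}
There is an absolute constant $c_1$ such that $\sum_{t\in I}(y^L_{t,k})^2\le c_1L\beta(L)^2$ for every
$L\in\cL$, every coordinate $k$ and every interval $I$ of at most $2L$ rounds.
\end{lemma}

The controller is shown in Fig.~\ref{fig:control}. The label $y^L_t$ involves only
$w_t,\dots,w_{t+2L-2}$. So the labels of a block are known before the next block of the same parity
begins, as the protocol of Section~\ref{sec:block} requires. The objective in step 2 is strongly convex
because each $f_t^{L,k}$ is non-increasing. A round takes polynomially many arithmetic operations and
one convex program over $\cF_t$.

\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{14.5cm}
Multiscale.control: Inputs - the system, the class $\cM$, the horizon $n$.

For each $L\in\cL$, cut time into blocks of length $2L$. For each $L$ and each $k\le d_u$, run one copy of
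BlockForecast on the odd blocks and one on the even blocks, with labels $y^L_{t,k}$ and parameters
$\kappa=1/(2|\cL|)$, $Y_L^2=c_1L\beta(L)^2+\cD/n$. In round $t$:
\begin{enumerate}
\item Send $\phi_t$ to the active copies and collect their functions $f_t^{L,k}$.
\item Compute
$\displaystyle q_t=\argmin_{q\in\cF_t}\ \tfrac12\|q\|_2^2-\sum_{L,k}\int_0^{q_k}f_t^{L,k}(r)\,dr$.
\item Play $u_t=-K_\infty x_t-\Sigma_\infty^{-1/2}q_t$, and send $q_{t,k}$ to the active copies for
coordinate $k$.
\end{enumerate}
\end{minipage}}
\caption{A proper controller that gives each time scale its own delay.}\label{fig:control}
\end{figure}

\begin{theorem}\label{thm:ub}
Let $d=md_ud_x$ and $\Lambda=\log\big(nd(2+\bar R^2/\cD)\big)$. For all disturbances, all $C\ge0$ and all
$M_{1:n}$ in $\cM$ with $\TV(M_{1:n})\le C$, Multiscale.control satisfies
\[
\Reg(M_{1:n})\le c\Lambda^4\Big(d\,\cD+md_ud_x^{2/3}\,n\Psi(C/n)\Big).
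\]
With the inefficient variant in Theorem~\ref{thm:block}, the factor $md_ud_x^{2/3}$ improves to
$m^{1/3}d_u$.
\end{theorem}

The next theorem shows that no system is easier than this.

\begin{theorem}\label{thm:lb}
There are absolute constants $c,c_0>0$ such that the following holds for every system, every $m\ge1$
and every $\gamma$. If
\[
n\ge c_0L_*\log(nd_u)\qquad\text{and}\qquad
R\ge5\|\Sigma_\infty^{-1/2}\|_\op\max_{|z|=1}\|g(z)\|_\op,
\]
then $\cR_n(C)\ge c\,\big(\cD+n\Psi(C/n)\big)$ for all $C\ge0$. The adversary is oblivious, and the
controller may be randomized and improper.
\end{theorem}

\begin{proof}[Proof sketch]
Take a point $\lambda$ that attains the maximum in $\beta(L)$. The disturbance is a damped oscillation
$\zeta_t=\lambda\zeta_{t-1}+\varepsilon_t$ driven by rare centered kicks. The best prediction of the
label is then, up to a negligible end effect, a fixed linear function of $w_{t-1}$. Kicks come in pairs,
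and the second is a rotated copy of the first with a random sign. A comparator that knows the majority
sign over many pairs can use the oscillation left by each first kick to prepare for the second. The
generating function of this advantage, over all spacings between the two kicks, is expressed by
$g'(\lambda)$. So some spacing gives an advantage of the required size.
\end{proof}

\begin{remark}
Always $\Psi(\alpha)\le(\alpha\cD)^{2/3}$, with equality if $\alpha\le\beta(L_*)/L_*$. So for
$C\le n\beta(L_*)/L_*$ the two theorems give the rate $\cD+\cD^{2/3}n^{1/3}C^{2/3}$. Taking $C=0$ also
identifies $\cD$, up to logarithms and dimensions, as the system constant in the static problem of
\citet{foster}.
\end{remark}

We give two consequences. In both, $d_u=m=1$, $P_\infty=\Id$, $R_u=1$, $R_x\succ0$, all system matrices
have norm at most $2$, and $R$ is a suitable constant. The notation $\tilde\Theta$ hides only powers of
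$\log n$ and, in the second statement, constants depending on $s$.

\begin{corollary}\label{cor:twins}
For every large integer $H$ there are two systems with $H$ states that have the same
$\|\Acl^j\|_\op=(1-1/H)^j$ and the same $\|G_j\|_2$ for all $j$, and whose minimax regrets are
\[
\tilde\Theta\big(H^{2/3}n^{1/3}C^{2/3}\big)\qquad\text{and}\qquad\tilde\Theta\big(n^{1/3}C^{2/3}\big)
\]
respectively, whenever $n\ge H^4$ and $1\le C\le nH^{-3/2}$.
\end{corollary}

A delay based on the mixing time is of order at least $H$ for both systems. The first pays for all of
it and the second for none of it.

\begin{corollary}\label{cor:exponents}
Fix $s\in(0,1/2]$. For every large $n$ there is a system with $O(\log n)$ states such that
\[
\cR_n(C)=\tilde\Theta\Big(n^{\frac{1-s}{1+s}}C^{\frac{2s}{1+s}}\Big)\qquad\text{for all }1\le C\le n .
\]
\end{corollary}

These systems have mixing time of order $n^{1/(1+s)}$, so there is no conflict with the rate for a fixed
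system. The efficient controller attains the stated bounds. For $s=1/2$, the expression
$h^{2/3}n^{1/3}C^{2/3}$ is of order at least $n^{7/9}C^{2/3}$, while our regret is
$\tilde O(n^{1/3}C^{2/3})$.

\section{Conclusion}
The static and dynamic regret of an LQR system are determined by the growth of $g'$ near the unit
circle. Our bounds leave a gap of $\Lambda^4$ and of dimension factors. We do not know whether the
factor $d_x^{2/3}$ can be removed in polynomial time. The lower bound needs a policy class large enough to
contain the best predictor of the hard disturbances, and smaller classes may have smaller regret.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:red}}
By the Riccati equation, for all $x$ and $u$,
\[
x^TR_xx+u^TR_uu+(Ax+Bu)^TP_\infty(Ax+Bu)=x^TP_\infty x+\|\Sigma_\infty^{1/2}(u+K_\infty x)\|_2^2 .
\]
Substitute $Ax_t+Bu_t=x_{t+1}-w_t$ and sum over $t$. This gives
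\[
J=\sum_t\|q_t\|_2^2+2\sum_sw_s^TP_\infty x_{s+1}-\sum_sw_s^TP_\infty w_s .
\]
Since $x_{s+1}=\sum_{t\le s}\Acl^{s-t}(w_t-B\Sigma_\infty^{-1/2}q_t)$, the middle term equals
$-2\sum_t\langle q_t,y_t\rangle$ plus a function of $w_{1:n}$. Completing the square proves the claim.
\qed

\subsection{Proof of Theorem~\ref{thm:block}}
The first lemma replaces a Gaussian expert by one vector that can be computed causally.

\begin{lemma}\label{lem:gauss}
Let $a\sim\cN(\mu,S)$ in $\R^l$, with $S\succcurlyeq0$. Let $\Omega=\Id+12S=ZZ^T$ be the Cholesky
factorization and let $\psi=Z^{-1}\mu$. If $\|e\|_2\le1$, then
\[
\E\exp\big(\langle a,e\rangle-6\|a\|_2^2\big)\le\exp\big(\langle\psi,e\rangle-5\|\psi\|_2^2\big).
\]
\end{lemma}
\begin{proof}
Let $\tau=\log\det\Omega\ge0$. Gaussian integration shows that the logarithm of the left side is
\[
\langle\mu,e\rangle-6\|\mu\|_2^2+\tfrac12(e-12\mu)^TS\Omega^{-1}(e-12\mu)-\tfrac\tau2 .
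\]
Using $12S\Omega^{-1}=\Id-\Omega^{-1}$, this equals
\[
\langle\psi,Z^{-1}e\rangle-6\|\psi\|_2^2+\tfrac1{24}e^T(\Id-\Omega^{-1})e-\tfrac\tau2 .
\]
The inequality $1-1/x\le\log x$ gives $e^T(\Id-\Omega^{-1})e\le\tr(\Id-\Omega^{-1})\le\tau$. Since $Z$ is
triangular and $\tr\Omega^{-1}\le l$, it also gives
\[
\|Z^{-1}-\Id\|_F^2=\tr\Omega^{-1}-2\sum_tZ_{tt}^{-1}+l\le2\sum_t(1-Z_{tt}^{-1})\le2\sum_t\log Z_{tt}=\tau .
\]
Hence $\langle\psi,Z^{-1}e\rangle\le\langle\psi,e\rangle+\|\psi\|_2\sqrt\tau
\le\langle\psi,e\rangle+\|\psi\|_2^2+\tau/4$. The total coefficient of $\tau$ is
$\frac14+\frac1{24}-\frac12<0$.
\end{proof}

The second lemma makes this bound linear in $e$.

\begin{lemma}\label{lem:clip}
Let $\bar\psi$ be obtained from $\psi\in\R^l$ by step 2(b) of Fig.~\ref{fig:block}. Then
$\|\bar\psi\|_2\le\frac12$, and
$\exp(\langle\psi,e\rangle-5\|\psi\|_2^2)\le1+\langle\bar\psi,e\rangle$ whenever $\|e\|_2\le1$.
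\end{lemma}
\begin{proof}
The norm bound holds by construction. If $\|\psi\|_2\le\frac12$, then $\bar\psi=\psi$ by induction on the
coordinates. In this case apply $\exp(x-x^2)\le1+x$, valid for $x\ge-\frac12$, to
$x=\langle\psi,e\rangle$. If $\|\psi\|_2>\frac12$, the left side is at most
$\exp(\|\psi\|_2-5\|\psi\|_2^2)\le\exp(-3/4)<\frac12$, and the right side is at least $\frac12$.
\end{proof}

Together they show that the total mass barely grows.

\begin{lemma}\label{lem:mass}
In every block $I$ we have $\|e_I\|_2\le1$, and step 3 multiplies $\sum_iV_i$ by at most $1+1/n$.
\end{lemma}
\begin{proof}
By convexity $\|v_I\|_2\le\frac12$. Let $b_t=n^{-2}+\sum_{s\in I,s\le t}v_s^2$. Summing
$v_t^2/b_t\le\log(b_t/b_{t-1})$ gives $\|\hat y_I\|_2^2\le Y^2\log(1+n^2/4)\le2Y^2\log n$. Hence
$\|e_I\|_2\le1$. Summing $v_t^2/\sqrt{b_t}\ge\sqrt{b_t}-\sqrt{b_{t-1}}$ gives
\[
\langle v_I,\hat y_I\rangle\ge Y(\|v_I\|_2-1/n)\ge\langle v_I,y_I\rangle-Y/n ,
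\]
so $\langle v_I,e_I\rangle\le1/n$. With the play fixed and $\theta\sim\cN(\mu_i,S_i)$, the vector
$a_I(\theta)$ is Gaussian with mean $a_I(\mu_i)$ and covariance $\eta^2(\phi_s^TS_i\phi_{s'})_{s,s'\in I}$.
By Lemmas~\ref{lem:gauss} and~\ref{lem:clip}, the new total mass is at most
$\sum_iV_i(1+\langle\bar\psi^i_I,e_I\rangle)=(1+\langle v_I,e_I\rangle)\sum_iV_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Fix the whole play. For any comparator, block $I$ contributes to $\cG$ the amount
\begin{equation}\label{eq:blockgain}
E\langle\delta_I,e_I\rangle-\kappa\|\delta_I\|_2^2
=\frac{6E^2}{\kappa}\big(\langle\eta\delta_I,e_I\rangle-6\|\eta\delta_I\|_2^2\big)\le\frac{E^2}{4\kappa}.
\end{equation}
In particular $\cG\le NE^2/(4\kappa)$.

\emph{Fixed comparators.} Each block adds one unit of mass. By Lemma~\ref{lem:mass}, the total mass never
exceeds $n(1+1/n)^n\le3n$. Take a run of consecutive blocks, and let $\Gamma(\theta)$ be the sum of
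$\langle a_I(\theta),e_I\rangle-6\|a_I(\theta)\|_2^2$ over the run. This is a concave quadratic with Hessian
$-\mathsf H$, where $\|\mathsf H\|_\op\le12\eta^2nm$. The expert created at the start of the run ends it with mass
\[
\det(\Id+\sigma^2\mathsf H)^{-1/2}\exp\Big(\max_\theta\big\{\Gamma(\theta)-\|\theta\|_2^2/(2\sigma^2)\big\}\Big)\le3n .
\]
If $\|\theta\|_\infty\le\bar R+1/\eta$, then $\|\theta\|_2^2\le2p\sigma^2$. Also
$\sigma^2\eta^2\le1+\bar R^2/Y^2$. For such $\theta$ we conclude that
\begin{equation}\label{eq:run}
\Gamma(\theta)\le\log(3n)+p+\tfrac p2\log(1+12\sigma^2\eta^2nm)\le cp\Lambda_0 .
\end{equation}

\emph{Moving comparators.} Let $x\in(0,1]$ and $\epsilon=x/\eta$. Draw $U_1,\dots,U_p$ independently and
uniformly from $[0,1)$, and set $\tilde\theta_{t,j}=\epsilon\lfloor\theta_{t,j}/\epsilon+U_j\rfloor$. For each
$t$, the coordinates of $\tilde\theta_t-\theta_t$ are independent and centered, with absolute value at most
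$\epsilon$ and variance at most $\epsilon^2/4$. Therefore
\[
\cG(\theta_{1:n})\le\E\,\cG(\tilde\theta_{1:n})+\kappa nm\epsilon^2/4 .
\]
Let $S=\epsilon^{-1}\sum_t\|\tilde\theta_t-\tilde\theta_{t-1}\|_1$. The rounding is monotone and unbiased, so
$\E S\le C/\epsilon$. The rounded sequence changes at most $S$ times. Apply \eqref{eq:blockgain} to the at
most $S$ blocks on which it is not constant. The other blocks form at most $S+1$ runs on which it is
constant, and there we apply \eqref{eq:run}. With $\nu=p$, this gives
\begin{equation}\label{eq:switch}
\cG(\tilde\theta_{1:n})\le\frac{cE^2}\kappa\Lambda_0(p+\nu S),\qquad\text{and so}\qquad
\cG(\theta_{1:n})\le\frac{cE^2}\kappa\Big(\Lambda_0p+\frac{\Lambda_0\nu\eta C}x+nmx^2\Big).
\end{equation}
Let $x_*=(\Lambda_0\nu\eta C/(nm))^{1/3}$ and $X=\{2^{-i}:0\le i\le\lceil\log_2(nm)\rceil\}$. If $x_*\le1$,
take the smallest $x\in X$ with $x\ge x_*$. Then $x\le\max\{2x_*,1/(nm)\}$, and the last bracket in
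\eqref{eq:switch} is at most $c(\Lambda_0p+nmx_*^2)$. If $x_*>1$, then $N\le nmx_*^2$. Combined with
$\cG\le NE^2/(4\kappa)$, both cases give
\[
\cG(\theta_{1:n})\le\frac{cE^2}\kappa\Big(\Lambda_0p+\min\big\{N,\ (nm)^{1/3}(\Lambda_0\nu\eta C)^{2/3}\big\}\Big).
\]
The claim follows from $E^2\le c\Lambda_0Y^2$ and $\eta\le1/Y$.

\emph{The variant with $\nu=1$.} Replace the Gaussian experts by the following finite family, all present
from the start. For each $x\in X$, with $\epsilon=x/\eta$, take every sequence $\tilde\theta_{1:n}$ in
$\epsilon\mathbb Z^p\cap[-\bar R-\epsilon,\bar R+\epsilon]^p$. If its total variation is $S\epsilon$, give it
initial mass
\[
(2|X|)^{-1}(2\bar R/\epsilon+3)^{-p}(4np)^{-S}.
\]
There are at most $(2\bar R/\epsilon+3)^p$ starting points, and at most $(2np)^S$ such sequences from each.
So the initial masses sum to at most $1$. The expert uses $\psi_t=a_t(\tilde\theta_t)$ in step 2(a), and
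step 3 multiplies its mass by $\exp(\langle\psi_I,e_I\rangle-6\|\psi_I\|_2^2)$. Lemma~\ref{lem:mass} still
holds, now by Lemma~\ref{lem:clip} alone, so every final mass is at most $3$. The logarithm of the
reciprocal initial mass is at most $c\Lambda_0(p+S)$. By the identity in \eqref{eq:blockgain}, this proves
\eqref{eq:switch} with $\nu=1$ for all $x\in X$. The rest of the argument is unchanged.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:lp} and Theorem~\ref{thm:ub}}
We use Parseval's identity in the following form. Let $F_j$ be absolutely summable row vectors and let
$\omega_s$ be square summable vectors. Then
\begin{equation}\label{eq:parseval}
\sum_{t\in\mathbb Z}\Big|\sum_jF_j\omega_{t+j}\Big|^2\le
\max_{|z|=1}\Big\|\sum_jF_jz^j\Big\|_2^2\ \sum_s\|\omega_s\|_2^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Let $g_L(z)=\sum_jW_L(j)G_{j-1}z^j$. The labels in $I$ involve at most $4L$ disturbances. By
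\eqref{eq:parseval}, it suffices to show that $\|g_L\|_\row\le c\beta(L)$ on the unit circle. For $L=1$ we
have $g_1(z)=g'(0)z$, and this is immediate.

For $L\ge2$, let $\rho=1-1/L$, $\mu_j=W_L(j)/(j\rho^{j-1})$ and
$\mathsf k(\varphi)=\sum_j\mu_je^{\ii j\varphi}$. Comparing Fourier coefficients shows that
$g_L(e^{\ii\varphi})$ is the convolution of $\mathsf k$ with $e^{\ii\varphi}g'(\rho e^{\ii\varphi})$, for the
normalized measure on the circle. Hence $\|g_L\|_\row\le\|\mathsf k\|_{L^1}L\beta(L)$.

The sequence $\mu$ is supported on $(L/2,2L)$. Since $\rho^{-2L}\le16$, $|\log\rho|\le2/L$ and $W_L$ is
$(2/L)$-Lipschitz, we have $|\mu_j|\le c/L$ and $|\mu_{j+1}-\mu_j|\le c/L^2$. Thus
$\|\mathsf k\|_{L^2}\le cL^{-1/2}$ and $\|(1-e^{\ii\varphi})\mathsf k\|_{L^2}\le cL^{-3/2}$. Applying
Cauchy--Schwarz separately on $|\varphi|\le1/L$ and on $1/L<|\varphi|\le\pi$ gives
\[
\|\mathsf k\|_{L^1}\le cL^{-1/2}\|\mathsf k\|_{L^2}+cL^{1/2}\|(1-e^{\ii\varphi})\mathsf k\|_{L^2}\le c/L .\qedhere
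\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\delta_t=\Theta_t\phi_t-q_t$, $\hat y^L_{t,k}=f_t^{L,k}(q_{t,k})$ and $\hat y_t=\sum_L\hat y_t^L$. The
gradient at $q_t$ of the objective in Fig.~\ref{fig:control} is $q_t-\hat y_t$. Since
$\Theta_t\phi_t\in\cF_t$, optimality gives $\langle\delta_t,\hat y_t-q_t\rangle\le0$. By
Proposition~\ref{prop:red} and $2\kappa|\cL|=1$,
\[
\Reg(M_{1:n})=\sum_t\Big(2\langle\delta_t,y_t-q_t\rangle-\|\delta_t\|_2^2\Big)
\le2\sum_{L,k}\sum_t\Big(\delta_{t,k}(y^L_{t,k}-\hat y^L_{t,k})-\kappa\delta_{t,k}^2\Big).
\]
The right side is twice the sum of the quantities $\cG$ of the $2|\cL|d_u$ copies. The comparator of each
copy is a subsequence of one row of $\Theta_{1:n}$, so its variation is at most $C$. By
Lemma~\ref{lem:lp}, Theorem~\ref{thm:block} applies. For a copy at scale $L$ we have $N\le3n/L$,
$Y_L^2\le c\cD$, $\Lambda_0\le c\Lambda$ and $1/\kappa\le c\Lambda$.

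If $L\beta(L)^2\le\cD/n$, then $NY_L^2\le c\cD$. Otherwise $Y_L^2\le cL\beta(L)^2$, and the minimum in
Theorem~\ref{thm:block} is at most $c(m\nu^2)^{1/3}n\Psi(C/n)$. So every copy has
\[
\cG\le c\Lambda^3\big(p\cD+(m\nu^2)^{1/3}n\Psi(C/n)\big).
\]
Sum over the copies, and substitute $\nu=p=md_x$ or $\nu=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
We prove the following claim. If $1\le L\le L_*$ and $\beta=\beta(L)$ satisfies $\beta^2\ge\cD/n$, then
\begin{equation}\label{eq:claim}
\cR_n(C)\ge c\max\Big\{L\beta^2,\ n\min\big\{\beta^2,(L\beta^2C/n)^{2/3}\big\}\Big\}.
\end{equation}
The claim implies the theorem. Taking $L=L_*$ gives $\cR_n(C)\ge c\cD$. A scale with $\beta(L)^2<\cD/n$
contributes at most $\cD$ to $n\Psi(C/n)$. A scale $L>L_*$ contributes no more than $L_*$ does, because
$L\beta(L)^2\le\cD$ and $\beta(L)^2\le\cD/L\le\beta(L_*)^2$.

Fix such an $L$ and put $\rho=1-1/L$, with the convention $0^0=1$. We take $c_0$ large. Then $n$ is large,
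$\lceil L\rceil\le n/4$, $\rho^{n/4-1}\le n^{-2}$ and $\rho^n\le(nd_u)^{-c_0}$. Integrating
$\|g'(z)\|_\row\le\sqrt{\cD/(1-|z|)}$ along radii gives
\begin{equation}\label{eq:gsup}
\|g(z)\|_\row\le2\sqrt{\cD}\qquad(|z|\le1).
\end{equation}
Choose $\lambda$ with $|\lambda|=\rho$ and a row $k$ such that $\|\be_k^Tg'(\lambda)\|_2=L\beta$. We assume
$d_x\ge2$ and treat $d_x=1$ at the end.

\paragraph{Step 1: a direction that a DAP can decode.}
Let $b_0\in\mathbb C^{d_x}$ be a unit vector with $|\be_k^Tg'(\lambda)b_0|=L\beta$. The two vectors
$\frac14(b_0\pm2(\be_1-\ii\be_2))$ have norm at most $1$ and sum to $b_0/2$. So one of them, call it $b$,
satisfies
\[
|\be_k^Tg'(\lambda)b|\ge L\beta/4 .
\]
For $\zeta\in\mathbb C$, the first two coordinates of $\re(b\zeta)$ equal $\pm\frac12(\re\zeta,\im\zeta)$ plus
a vector of norm at most $|\zeta|/4$. Hence there is a real-linear map $\mathrm{dec}:\R^{d_x}\to\mathbb C$ of
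norm at most $4$, depending on two coordinates only, with $\mathrm{dec}(\re(b\zeta))=\zeta$. The coefficient
vector of $\re\mathrm{dec}(\cdot)$ has $\ell_1$ norm at most $4\sqrt2<6$.

\paragraph{Step 2: a good spacing.}
For integers $r\ge0$ and $\Delta\ge1$, define
\[
h_r=\sum_{j\ge r}\be_k^TG_jb\,\lambda^{j-r},\qquad
\chi_\Delta=\sum_{r=0}^{\Delta-1}h_r\bar\lambda^{\Delta-1-r}.
\]
We have $\sum_rh_r\lambda^r=\sum_j(j+1)\be_k^TG_jb\lambda^j=\be_k^Tg'(\lambda)b$. Consequently
\[
\sum_{\Delta\ge1}\chi_\Delta\lambda^{\Delta-1}=\frac{\be_k^Tg'(\lambda)b}{1-\rho^2},
\qquad\text{and so}\qquad\sum_{\Delta\ge1}|\chi_\Delta|\rho^{\Delta-1}\ge\frac{L^2\beta}8 .
\]
Apply \eqref{eq:parseval} and \eqref{eq:gsup} to $\omega_s=b\lambda^s$, $s\ge0$. This gives
$\sum_r|h_r|^2\le4\cD L$, and Cauchy--Schwarz then gives
$|\chi_\Delta|\le2L\sqrt{\cD}\le2L\beta\sqrt n$. The terms with $\Delta>n/4$ therefore sum to at most
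$2L^2\beta\sqrt n\,\rho^{n/4-1}\le L^2\beta/16$. On the other hand,
$\sum_{\Delta\ge1}(\Delta+\lceil L\rceil)\rho^{\Delta-1}\le3L^2$. So there is $\Delta\le n/4$ with
\begin{equation}\label{eq:chi}
|\chi_\Delta|\ge T\beta/48,\qquad\text{where }T:=\Delta+\lceil L\rceil\in[L,n/2].
\end{equation}
Fix this $\Delta$ and let $\upsilon=|\chi_\Delta|/\chi_\Delta$.

\paragraph{Step 3: the disturbances.}
Let $N_0=\lfloor n/(2T)\rfloor\ge n/(4T)$. For $0\le i<N_0$, period $i$ consists of the $T$ rounds starting
at $s_i=iT+1$. Draw uniform points $\varsigma_i$ on the unit circle and uniform signs $\xi_i$, all
independent. Set
\[
\varepsilon_{s_i}=\varsigma_i/4,\qquad\varepsilon_{s_i+\Delta}=\xi_i\upsilon\varsigma_i/4,
\]
and $\varepsilon_t=0$ at all other times. Let $\zeta_0=0$, $\zeta_t=\lambda\zeta_{t-1}+\varepsilon_t$ and
$w_t=\re(b\zeta_t)$. Since $\rho^T\le1/e$, we have $|\zeta_t|\le\frac12(1-1/e)^{-1}<1$, and hence
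$\|w_t\|_2\le1$. Each $\varepsilon_t$ has mean zero given the earlier ones.

For the analysis, continue this recursion beyond round $n$. Expanding
$\zeta_{t+j}=\lambda^{j+1}\zeta_{t-1}+\sum_{s=t}^{t+j}\lambda^{t+j-s}\varepsilon_s$ yields
$y_t=\bar y_t+\tilde y_t-\tau_t$, where
\[
\bar y_t=\re\big(g(\lambda)b\,\zeta_{t-1}\big),\qquad
\tilde y_t=\re\sum_{s\ge t}\varepsilon_s\sum_{j\ge s-t}G_jb\lambda^{j-s+t},\qquad
\tau_t=\sum_{s>n}G_{s-t}w_s .
\]
The term $\tilde y_t$ has mean zero given $\varepsilon_{1:t-1}$, and its $k$th coordinate is
$\re\sum_{s\ge t}h_{s-t}\varepsilon_s$. No kick occurs after round $n/2$, so $|\zeta_s|\le\rho^{s-n/2}$ for
$s>n$. By \eqref{eq:parseval} and \eqref{eq:gsup},
\begin{equation}\label{eq:tau}
\sum_t\|\tau_t\|_2^2\le4d_u\cD L\rho^n\le4\cD n^{1-c_0}.
\end{equation}

Next we compute $\E[\re(\zeta_{t-1})\,\tilde y_{t,k}\mid\xi]$. It is a sum over pairs of kicks, one before
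round $t$ and one at or after it. Given $\xi$, kicks from different periods are independent and centered.
So the sum vanishes unless $s_i<t\le s_i+\Delta$ for some $i$. In that case the identity
$\E[\re(a\varsigma_i)\re(a'\varsigma_i)]=\frac12\re(\bar aa')$ shows that it equals
$\frac{\xi_i}{32}\re(\upsilon\bar\lambda^{t-1-s_i}h_{s_i+\Delta-t})$. Summing over $t$,
\begin{equation}\label{eq:corr}
\sum_{t\in\text{period }i}\E\big[\re(\zeta_{t-1})\,\tilde y_{t,k}\mid\xi\big]=\xi_i|\chi_\Delta|/32 .
\end{equation}

\paragraph{Step 4: the comparator.}
Set
\[
N=\min\Big\{N_0,\Big\lceil\Big(\frac{n\beta}{TC}\Big)^{2/3}\Big\rceil\Big\},\qquad
Q=\Big\lfloor\frac{N_0}N\Big\rfloor\ge\frac n{8TN},\qquad\epsilon=\frac{\beta}{4\cdot10^4\sqrt N},
\]
with $N=N_0$ if $C=0$. Group the first $QN$ periods into $Q$ bins of $N$ periods each. In a bin, let
$\theta_t$ be $\epsilon$ times the sign of the sum of its $\xi_i$. After the last bin, keep $\theta_t$
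unchanged. The comparator has memory one and plays
\[
q_t^*=\re\big(g(\lambda)b\,\mathrm{dec}(w_{t-1})\big)+\theta_t\re\big(\mathrm{dec}(w_{t-1})\big)\be_k
=\bar y_t+\delta_t,\qquad\delta_t:=\theta_t\re(\zeta_{t-1})\be_k .
\]
Let $\bar g=\max_{|z|=1}\|g(z)\|_\op$. The maximum principle and Cauchy's estimate give
$\|g(\lambda)\|_\op\le\bar g$ and $\beta\le\bar g$. So the map $w_{t-1}\mapsto q_t^*$ has norm at most
$4\bar g+4\epsilon\le5\bar g$, and the comparator lies in $\cM$.

If $N=N_0$, then $Q=1$ and the comparator is constant. Otherwise $N^{3/2}\ge n\beta/(TC)$, and its total
variation is at most $12\epsilon Q\le n\beta/(TN^{3/2})\le C$. So it is admissible for every outcome.

\paragraph{Step 5: the regret.}
For any $q_t$ we have
\begin{align*}
\|q_t-y_t\|_2^2-\|q_t^*-y_t\|_2^2
&=\|q_t-\bar y_t\|_2^2-2\langle q_t-\bar y_t,\tilde y_t-\tau_t\rangle
-\|\delta_t\|_2^2+2\langle\delta_t,\tilde y_t-\tau_t\rangle\\
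&\ge-2\langle q_t-\bar y_t,\tilde y_t\rangle+2\langle\delta_t,\tilde y_t\rangle
-2\|\delta_t\|_2^2-2\|\tau_t\|_2^2 .
\end{align*}
We may assume $\E\|q_t\|_2^2<\infty$, since otherwise the expected regret is infinite. The vector
$q_t-\bar y_t$ is determined by $\varepsilon_{1:t-1}$ and the learner's own randomness, so the first term has
mean zero. By \eqref{eq:corr}, \eqref{eq:chi} and Khintchine's inequality
$\E|\xi_1+\dots+\xi_N|\ge\sqrt{N/2}$,
\[
2\,\E\sum_t\langle\delta_t,\tilde y_t\rangle\ge2\epsilon\cdot\frac{T\beta}{1536}\cdot\frac n{8TN}\cdot\sqrt{\frac N2}
\ge\frac{\epsilon n\beta}{10^4\sqrt N}=4n\epsilon^2 .
\]
Since $\|\delta_t\|_2\le\epsilon$, Proposition~\ref{prop:red} and \eqref{eq:tau} give
\[
\E\,\Reg\ge2n\epsilon^2-8\cD n^{1-c_0}=\frac{c\,n\beta^2}N-8\cD n^{1-c_0}.
\]
We have $n\beta^2/N\ge\beta^2\ge\cD/n$. So for large $c_0$ the subtracted term is at most half of the first.
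Finally,
\[
\frac1N\ge\max\Big\{\frac{2T}n,\ \frac12\min\Big\{1,\Big(\frac{TC}{n\beta}\Big)^{2/3}\Big\}\Big\},
\]
and $T\ge L$. The disturbances and the comparator were drawn independently of the learner, so
\eqref{eq:claim} follows.

\paragraph{The case $d_x=1$.}
Here $g'(z)=G_0/(1-\Acl z)^2$ with $\Acl$ a real number, so $\lambda$ can be chosen real. Take $b=1$ and
$\mathrm{dec}(w)=w$, and let the $\varsigma_i$ be uniform signs. All quantities are then real. The constant
$32$ in \eqref{eq:corr} improves to $16$, and the rest is unchanged. \qed

\subsection{Proofs of Corollaries~\ref{cor:twins} and~\ref{cor:exponents}}
Both proofs use the following construction. Let $F$ be a square matrix and $B$ a column vector with
$F^T(\Id+BB^T)F\prec\Id$. Set
\[
A=(\Id+BB^T)F,\qquad R_u=1,\qquad R_x=\Id-F^T(\Id+BB^T)F .
\]
Substitution shows that $P_\infty=\Id$ is the stabilizing solution, with $\Sigma_\infty=1+\|B\|_2^2$,
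$K_\infty=B^TF$ and $\Acl=F$. Thus $G_j=\Sigma_\infty^{-1/2}(F^jB)^T$. Below, $\|B\|_2\le1$, and $\asymp$
denotes equality up to constant factors.

\begin{proof}[Proof of Corollary~\ref{cor:twins}]
Let $a=1-1/H$, $B=\be_1/H$ and $F=aU$, where $U$ is either the identity or the cyclic shift of $\R^H$. The
construction applies because $a^2(1+H^{-2})<1$. In both cases $\|F^j\|_\op=a^j$ and
$\|G_j\|_2=\Sigma_\infty^{-1/2}a^j/H$. So $\|g\|_\op\le1$ on the circle, and $R=5$ suffices.

The entries of each $G_j$ are non-negative, so $\|g'\|_2$ is largest on $|z|=\rho=1-1/L$ at $z=\rho$. Put
$x=a\rho$ and $L'=\min\{L,H\}$, so that $1-x\asymp1/L'$.

For the identity, $\|g'(\rho)\|_2\asymp L'^2/H$. Hence $L\beta(L)^2\asymp L'^4/(H^2L)$, which gives
$\cD\asymp H$, $L_*\asymp H$ and $\beta(H)\asymp1$.

For the shift,
\[
\|g'(\rho)\|_2^2\asymp\frac1{H^2}\sum_{r=0}^{H-1}\Big(\sum_{i\ge0}(r+1+iH)x^{r+iH}\Big)^2\asymp\frac{L'^3}{H^2}.
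\]
Indeed, the inner sum lies between $(r+1)x^r$ and $c(r+1+L')x^r$, because $x^H\le1/e$ and
$Hx^H\le1/(1-x)$. Hence $\cD\asymp1$, $L_*\asymp H$ and $\beta(H)\asymp H^{-1/2}$.

In both cases, evaluating at $L=H$ shows that $\Psi(\alpha)\asymp(\alpha\cD)^{2/3}$ for
$\alpha\le H^{-3/2}$. For $n\ge H^4$ and $C\ge1$ we also have $d\,\cD=H\cD\le c\,\cD^{2/3}n^{1/3}C^{2/3}$.
Apply Theorem~\ref{thm:lb} and the second bound of Theorem~\ref{thm:ub}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponents}]
Constants here may depend on $s$. Let $d_x=\lceil(\log_2n)/(1+s)\rceil$ and $H=2^{d_x}$. Take $F$ diagonal
with $F_i=1-2^{-i}$, and take $B_i=2^{-i(1+s)}$, for $1\le i\le d_x$. The construction applies because
\[
\sum_i\frac{B_i^2F_i^2}{1-F_i^2}\le\sum_i2^{-i(1+2s)}<1 .
\]
On the unit circle $\|g\|_2^2\le\sum_i2^{-2si}$, so a constant $R$ suffices. As before, the maximum of
$\|g'\|_2$ is at $z=\rho=1-1/L$, and
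\[
\|g'(\rho)\|_2^2\asymp\sum_{i=1}^{d_x}2^{-2i(1+s)}\min\{2^i,L\}^4\asymp\min\{L,H\}^{2-2s}.
\]
So $\beta(L)\asymp L^{-s}$ for $L\le H$, and $\beta(L)\asymp H^{1-s}/L$ for $L>H$. It follows that
$\cD\asymp H^{1-2s}$ and $L_*\le cH$. In particular Theorem~\ref{thm:lb} applies for large $n$.

For $1/n\le\alpha\le1$, the decreasing term $L^{-2s}$ and the non-decreasing term
$(\alpha L^{1-2s})^{2/3}$ meet at $L=\alpha^{-1/(1+s)}\le H$. Scales above $H$ contribute at most a constant
times the scale $H$. Hence $\Psi(\alpha)\asymp\alpha^{2s/(1+s)}$. Finally,
$\cD\le cn^{(1-s)/(1+s)}$ and $d=O(\log n)$. Theorems~\ref{thm:ub} and~\ref{thm:lb} now give the claim.
\end{proof}

\end{document}
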